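# Recommendations under abandonment risks: A one-step proof and a sharp bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Xie, Wang and Lui bound the reward that a recommendation platform loses when it combines a transfer learning oracle with a reinforcement learning oracle and its users may leave. We derive their main theorem by summing a single one-step inequality. The proof uses no action-value function, no optimality equation, and no comparison between successive policies. It also removes one of the two error terms charged in each time slot, and the resulting bound is attained. The published statement needs one correction: time in its exponent must be counted from the user's arrival. We show by example that it is false otherwise.

**Keywords:** Recommendation; User abandonment; Absorbing Markov decision process

## 1. Introduction

We study a platform that learns what to recommend while its users may leave for good. Wang et al. [1] describe each user by an absorbing Markov decision process (MDP). In every time slot, a `PersonalizedTL` oracle estimates this MDP, and a `WarmStartRL` oracle turns the estimate into a stationary policy. Their main theorem [1, Theorem 1] bounds the platform's total loss in terms of the errors of the two oracles.

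The difficulty is that each policy is guaranteed to do well *if followed forever*, whereas the platform follows it for one slot. Example 1 shows that switching can add up the losses.

**Example 1.** A user's patience falls from 2 to 1 to 0, and after each slot she leaves with probability 0.1. At patience 2 or 1, a good recommendation earns 1 and a poor one earns 0. Nothing is earned at patience 0. Consider a policy that errs only at patience 2 and another that errs only at patience 1. Each loses at most 1 from any state. Using the first and then the second loses 1.9.

Our proof rests on one observation. A policy's value is its immediate reward plus its own expected value at the next state. It is therefore at most that reward plus the expected *optimal* value at the next state. After this replacement the old policy has no bearing on the future, and the inequalities for successive slots telescope.

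This paper gives (a) a short, self-contained proof of the theorem, (b) a smaller bound under the same hypotheses, and (c) an instance showing that the bound is sharp and the correction necessary. Section 2 reviews earlier arguments, and Section 3 sets up the model. Section 4 states the theorem, Section 5 gives the instance, and Section 6 concludes. All proofs are in Appendix A, and they rely on no cited result.

## 2. Related works

Abandonment has been studied with threshold models [2] and with bandit models [3,4]. The model, framework and oracle conditions used here are those of [1]. The original proof appears in a supplement to [1] that we have not seen. Our comparisons are therefore with the published statement and with the arguments below.

The closest technique is the performance difference lemma of Kakade and Langford [5]. In one form, it expresses a learner's loss as the expected sum of the gaps $V^*(s_t)-Q^*(s_t,a_t)$. Yang, Yang and Du [6] derive this identity by recursion on the learner's value function. Yang, Liu and Ying [4] use it under abandonment, with value and action-value functions indexed by the learner's history. The shortest route to the theorem that we know from this literature is to prove that identity and then bound each gap through $Q^\pi\le Q^*$. We take the idea of telescoping from these works and do not claim it as new. Our simplification is to replace both steps by one inequality, which involves neither action values nor the learner's continuation value.

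For discounted MDPs, Singh and Yee [7] and Kearns, Mansour and Ng [8] show that nearly optimal actions yield a nearly optimal policy. Our additive charge for oracle failures follows the latter. Ji and Li [9] measure regret by the terms on the right-hand side of our Lemma 1, and pass to non-stationary policies by an analysis tailored to their algorithm. Finally, Proposition 1 is classical (see [10,11]). We prove it by the standard attractor construction.

## 3. Model and problem formulation

We describe one user, and then the rewards that the platform can earn from her.

### 3.1. The user model

Fix a user $u$ who arrives in slot $t_u$. We omit the subscript $u$ elsewhere. The state space is $\mathcal S=\{0,\dots,S\}\cup\{O\}$, the action set $\mathcal A$ is finite, and the initial state is $S$. Transitions follow $p(s'|s,a)$, and expected rewards are $r(s,a)$. The state $O$ represents abandonment, so $p(O|O,a)=1$ and $r(O,a)=0$. Put
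$$\gamma\triangleq\min_{s,a}p(O|s,a).$$

Let $\mathcal F_t$ record everything up to and including the choice of the action $a_t$ in state $s_t$. This includes other users' data and the platform's randomness. The Markov property is
$$\mathbb P[s_{t+1}=s'\mid\mathcal F_t]=p(s'|s_t,a_t).\tag{1}$$
Let $\Pi$ be the finite set of stationary policies $\pi:\mathcal S\to\mathcal A$. We keep the terminating assumption of [1].

**Assumption 1.** Under each $\pi\in\Pi$, every state has a path of positive probability to $O$.

**Proposition 1.** *For any initial state and any rule for choosing actions, the survival probabilities $\sigma_t\triangleq\mathbb P[s_t\ne O]$ satisfy $\sigma_t\le(1-\gamma)^{t-t_u}$ and $\sum_{t\ge t_u}\sigma_t<\infty$.*

Total rewards are thus absolutely integrable, even when $\gamma=0$.

### 3.2. The platform's objective

Let $V^\pi(s)$ be the expected total reward of $\pi\in\Pi$ from state $s$. Conditioning on the first transition gives
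$$V^\pi(s)=r(s,\pi(s))+\sum_{s'}p(s'|s,\pi(s))\,V^\pi(s').\tag{2}$$
The benchmark is the optimal value function $V^*(s)\triangleq\max_{\pi\in\Pi}V^\pi(s)$. It is written $V^{\pi^*}$ in [1], where we take $\pi^*$, as usual, to be optimal from every state. We use only that
$$V^\pi\le V^*\quad\text{and}\quad V^\pi(O)=V^*(O)=0\qquad(\pi\in\Pi).\tag{3}$$
It therefore makes no difference if the optimum is taken over a larger class of policies.

## 4. General algorithmic framework

We first recall the framework and its published guarantee, and then state our results.

### 4.1. The framework and its oracles

In slot $t$, `PersonalizedTL` computes estimates $(\hat p_t,\hat r_t)$ from the interaction history $\mathcal H_{t-1}$ of all users. Next, `WarmStartRL` computes a policy $\hat\pi_t\in\Pi$ from these estimates and its own record. The platform plays $a_t=\hat\pi_t(s_t)$, and its expected total reward is
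$$V^{\mathrm{Algo}}(S)\triangleq\mathbb E\sum_{t\ge t_u}r(s_t,a_t).$$
As in [1, Theorem 1], the oracles' outputs are regarded as defined for all $t\ge t_u$. The norms below are the infinity norms of [1], but their choice plays no role in the proof.

**Definition 1.** `PersonalizedTL` is *$\delta$-accurate* if, for all $t$ and all $\epsilon,\eta\ge0$,
$$\mathbb P\big[\|\hat r_t-r\|\le\epsilon,\ \|\hat p_t-p\|\le\eta\big]\ge1-\delta(\mathcal H_{t-1},\epsilon,\eta).$$

This probability may be read conditionally on $\mathcal H_{t-1}$ or unconditionally. We use the inequality only after taking expectations.

**Definition 2.** `WarmStartRL` is *$(\alpha,\beta)$-stable*, with $\alpha,\beta\ge 0$, if $\|\hat r_t-r\|\le\epsilon$ and $\|\hat p_t-p\|\le\eta$ imply $|V^*(s)-V^{\hat\pi_t}(s)|\le\alpha\epsilon+\beta\eta$ for every $s$.

Given tolerances $\epsilon_t,\eta_t\ge0$, write
$$e_t\triangleq\alpha\epsilon_t+\beta\eta_t,\qquad \Delta\triangleq\sum_{t\ge t_u}\mathbb E[\delta(\mathcal H_{t-1},\epsilon_t,\eta_t)].$$
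Theorem 1 of [1] takes tolerances satisfying
$$\|\hat r_t-r\|\le\epsilon_t\quad\text{and}\quad\|\hat p_t-p\|\le\eta_t\qquad\text{for all }t\ge t_u,\tag{4}$$
and asserts that
$$\mathbb P\Big[V^*(S)-V^{\mathrm{Algo}}(S)\le\sum_{t\ge t_u}(1-\gamma)^t(e_t+e_{t+1})\Big]\ge1-\Delta.\tag{5}$$

Two points need care. First, the exponent $t$ must be the user's age $t-t_u$. Section 5 refutes (5) as printed for every $t_u\ge1$.

Second, $V^{\mathrm{Algo}}(S)$ is a number, so for fixed tolerances the event in (5) is not random. To obtain a random event, one can treat (4) as something that may fail and evaluate the policies that the run actually produced. Let $V^{\hat{\boldsymbol\pi}}(S)$ be the expected total reward when the realized sequence $\hat{\boldsymbol\pi}=(\hat\pi_t)_{t\ge t_u}$ is held fixed and applied to a fresh copy of the user. We prove the theorem under both readings.

### 4.2. Theoretical guarantees

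The following lemma carries the whole argument.

**Lemma 1.** *Suppose that $a_t=\pi_t(s_t)$, where the policies $\pi_t\in\Pi$ may be random and may depend on the past. Then*
$$V^*(S)-\mathbb E\sum_{t\ge t_u}r(s_t,a_t)\ \le\ \sum_{t\ge t_u}\mathbb E\big[V^*(s_t)-V^{\pi_t}(s_t)\big].$$

In words, each slot costs at most the suboptimality of the policy in use, and there is no further charge for changing policies.

**Theorem 1.** *Let the oracles be $\delta$-accurate and $(\alpha,\beta)$-stable. Put*
$$B\triangleq\sum_{t\ge t_u}(1-\gamma)^{t-t_u}e_t,\qquad D\triangleq\max_{\pi\in\Pi,\,s\in\mathcal S}\big(V^*(s)-V^\pi(s)\big).$$

*(a) If (4) holds almost surely, then $V^*(S)-V^{\mathrm{Algo}}(S)\le B$.*

*(b) Without assuming (4), $\ \mathbb P\big[V^*(S)-V^{\hat{\boldsymbol\pi}}(S)\le B\big]\ge1-\Delta$.*

*(c) Without assuming (4), $\ V^*(S)-V^{\mathrm{Algo}}(S)\le B+D\Delta$.*

Since $e_{t+1}\ge0$, parts (a) and (b) imply (5), with the corrected exponent, under its two readings. When $t_u=0$, they imply it exactly as printed. For constant tolerances, $B$ is half of the corrected bound in (5). The inequality inside (b) holds on every run that satisfies (4), so it also covers tolerances chosen from the data.

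## 5. A matching instance

We now give a user and two oracles for which the loss can be computed exactly.

**The user.** Fix $\gamma\in(0,1)$, $S\ge1$, and numbers $x_0,\dots,x_{S-1}>0$. Let $\mathcal A=\{0,1\}$. Under either action, a state $s\ne O$ moves to $O$ with probability $\gamma$, and to $\max\{s-1,0\}$ otherwise. These moves obey the patience dynamics of [1]. Set $r(S-k,0)=x_k$ for $0\le k<S$, and set all other rewards to zero.

**The oracles.** Fix $q\in(0,1]$. `PersonalizedTL` reports the true model, with one exception. In each slot $t_u+k$ with $k<S$, independently with probability $q$, it reports $\hat r(S-k,0)=0$. On this faulty report, `WarmStartRL` returns the policy that takes action 1 at $S-k$ and action 0 elsewhere. On any other input, it takes action 0 everywhere.

**Proposition 2.** *The first oracle is $\delta$-accurate, where $\delta(\mathcal H_{t_u+k-1},\epsilon,\eta)$ equals $q$ if $k<S$ and $\epsilon<x_k$, and equals $0$ otherwise. The second is $(1,\beta)$-stable for every $\beta\ge0$. Moreover,*
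$$V^*(S)-V^{\mathrm{Algo}}(S)=q\sum_{k=0}^{S-1}(1-\gamma)^kx_k.$$

**Sharpness of the weights.** Take $q=1$ and $\epsilon_{t_u+k}=x_k$ for $k<S$, with all other tolerances zero. Then (4) holds, $\Delta=0$, and the loss equals $B$. Since $S$ and the $x_k$ are arbitrary, no weight in $B$ can be lowered in general.

**Necessity of the corrected exponent.** Take $S=1$ in the preceding case. The loss is $x_0$, while the bound in (5) is $(1-\gamma)^{t_u}x_0$. For $t_u\ge1$, statement (5) therefore assigns probability one to a false inequality.

**Cost of oracle failures.** Take $S=1$, $q<1$, and all tolerances zero. Then $B=0$, $\Delta=q$ and $D=x_0$. The loss is $qx_0$, so part (c) holds with equality. This also shows that $V^{\hat{\boldsymbol\pi}}$ cannot be replaced by $V^{\mathrm{Algo}}$ in part (b).

Both counterexamples violate the bounds strictly, so they persist when the zero tolerances are replaced by a sufficiently small positive constant.

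## 6. Conclusion

The main guarantee of [1] follows from the evaluation equation of a stationary policy and the inequality $V^\pi\le V^*$. Each slot's error is charged once, weighted by the probability that the user is still present. With time counted from the user's arrival, the resulting bound improves the published one and is attained.

## Appendix A. Proofs

### A.1. Proof of Proposition 1

By (1), $\sigma_{t+1}\le(1-\gamma)\sigma_t$. This proves the first claim, and also the second when $\gamma>0$.

Suppose that $\gamma=0$. Every nonempty set $C\subseteq\mathcal S\setminus\{O\}$ contains a state from which every action leaves $C$ with positive probability. Otherwise some $\pi\in\Pi$ would stay in $C$ forever, contrary to Assumption 1. Starting from $C=\mathcal S\setminus\{O\}$, remove such states one at a time. Give rank $i$ to the $i$th state removed, and rank 0 to $O$. Outside $O$, every action then lowers the rank with probability at least $\mu$, the smallest positive transition probability. Ranks are at most $S+1$, so $\sigma_{t+S+1}\le(1-\mu^{S+1})\sigma_t$, and the sum converges. ∎

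### A.2. Proof of Lemma 1

Applying (2), then (3) and (1), we get
$$V^{\pi_t}(s_t)=r(s_t,a_t)+\sum_{s'}p(s'|s_t,a_t)V^{\pi_t}(s')\ \le\ r(s_t,a_t)+\mathbb E[V^*(s_{t+1})\mid\mathcal F_t].$$
Subtract both sides from $V^*(s_t)$, take expectations, and sum over $t_u\le t<m$. The sum telescopes:
$$\sum_{t=t_u}^{m-1}\mathbb E\big[V^*(s_t)-V^{\pi_t}(s_t)\big]\ \ge\ V^*(S)-\mathbb E[V^*(s_m)]-\mathbb E\sum_{t=t_u}^{m-1}r(s_t,a_t).$$
Now let $m\to\infty$. The terms on the left are nonnegative. On the right, $V^*$ and $r$ are bounded and vanish at $O$. By Proposition 1, $\mathbb E[V^*(s_m)]\to0$, and the last expectation converges to the expected total reward. ∎

### A.3. Proof of Theorem 1

Let $E_t$ be the event that one of the two inequalities in (4) fails in slot $t$. Definition 1 gives $\sum_t\mathbb P[E_t]\le\Delta$. Definition 2 and (3) give, for every state $s$,
$$V^*(s)-V^{\hat\pi_t}(s)\le e_t\,\mathbb 1\{s\ne O\}+D\,\mathbb 1\{E_t\}.\tag{6}$$
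Insert (6) into Lemma 1 and use $\sigma_t\le(1-\gamma)^{t-t_u}$. This yields
$$V^*(S)-V^{\mathrm{Algo}}(S)\le B+D\sum_{t\ge t_u}\mathbb P[E_t],$$
which proves (a) and (c).

For (b), the union bound shows that with probability at least $1-\Delta$ no $E_t$ occurs. Fix such a run. Its policies form a deterministic sequence that satisfies (6) without the last term. Applying Lemma 1 in the same way to a fresh copy of the user under this sequence gives $V^*(S)-V^{\hat{\boldsymbol\pi}}(S)\le B$. ∎

### A.4. Proof of Proposition 2

A faulty report in slot $t_u+k$ has $\hat p=p$ and $\|\hat r-r\|=x_k$, and all other reports are exact. This gives the stated $\delta$.

Transitions do not depend on actions, so taking action 0 everywhere is optimal. For $k<S$, the state $S-k$ is visited at most once. The policy that errs only there thus loses at most $x_k$ from any state, which proves stability.

In slot $t_u+k$ with $k<S$, the user is present with probability $(1-\gamma)^k$, and is then in state $S-k$. The platform forgoes $x_k$ exactly when she is present and that slot's report is faulty. These two events are independent, and no reward is available after slot $t_u+S-1$. Summing over $k$ gives the formula. ∎
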